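# The Long Run of Conditional Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract:** Players use the categorical smooth fictitious play of Fudenberg and Levine, each sorting histories into sublinearly many categories in his own way. For rules that choose the category before the action, we determine exactly which long-run distributions can arise in any finite game. They form a convex set defined by linear inequalities. The set is the same for all bounded priors and for randomly matched populations of every finite size. A generic profile of rules, in the sense of Baire, approaches every point of the set infinitely often. Hence either all profiles lead to smoothed Nash equilibrium, or a generic profile does not. In two-player games with a regular completely mixed equilibrium and small logit noise, the first case holds exactly when the game is strategically zero-sum. We also show that rules with bounded recall never converge exactly to an equilibrium that is linearly unstable under ordinary smooth fictitious play. In these senses neither lack of coordination nor a large population leads to Nash equilibrium, which answers a question left open by Fudenberg and Levine.

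## 1. Introduction

Fudenberg and Levine [1999] study players who sort past periods into categories and play a smoothed best response to the frequencies in the current category. Each such player does well individually. What a group of them does together is less clear. If all classify histories in the same way, each category carries its own copy of fictitious play, and cycles survive. If they classify differently, the categories interact, and in one simulated example play appeared to settle at Nash equilibrium. That paper ends by asking whether lack of coordination between procedures, or the noise in a large population, generally leads to Nash equilibrium.

We approach the question by finding all the long-run outcomes. The answer rests on a piece of bookkeeping. Take any nonnegative function $\phi$ of beliefs, and give each category a score equal to its sample size times $\phi$ of its empirical frequency. A new observation changes the score by about the value, at that observation, of the tangent plane to $\phi$ at the current belief. Scores start out small and cannot become negative. So in the long run these tangent values have a nonnegative average. We call a distribution of beliefs that satisfies all such inequalities a *tangent equilibrium*.

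Our main result is that, when categories are chosen before actions, there are no other restrictions. Every tangent equilibrium is the almost sure long-run distribution under some classification rules. The inequalities treat each player as if he faced Nature, and they say nothing about stability or the order of events. Yet they can be realized for all players at once, from any bounded priors, by agents who see only their own matches.

It follows that a topologically generic profile of rules keeps returning to every tangent equilibrium. For example, take the version of the Shapley game studied by Fudenberg and Levine, whose Nash equilibrium is its only correlated equilibrium. With small logit noise and generic rules, the time average of play returns infinitely often to a fixed positive distance from that equilibrium, whatever the population size. Separate results cover calibrated rules and rules with bounded recall.

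Three lines of work are close to this one. The first characterizes the outcomes of a class of learning rules. Foster and Vohra [1997] show that in almost every game the limits of calibrated learning are the correlated equilibria. Their converse is free to choose the forecasts, whereas here beliefs must be empirical frequencies. Deng, Schneider and Sivan [2019] and Arunachaleswaran, Collina and Schneider [2024] describe what an unconstrained opponent can achieve against one learner of fictitious play type. Ahunbay [2024] derives inequalities indexed by gradient fields for gradient learning, and relates their duals to Lyapunov functions. The necessity of our inequalities is of this familiar kind. The new part is their sufficiency when all players are learners. Its proof borrows the representation of measures by trajectories from control and transport theory (Vinter [1993]; Ambrosio, Gigli and Savaré [2005, Chapter 8]).

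The second line concerns the stability of fictitious play. Benaïm and Hirsch [1999] and Hofbauer and Hopkins [2005] treat a single category, and Fudenberg and Takahashi [2011] treat populations of single-category agents. Aoyagi [1996] and Sonsino [1997] study players who look for patterns. Strategically zero-sum games also play a special role in Moulin and Vial [1978] and in Hofbauer and Hopkins. Belot [2013] applies Baire category to calibration.

The third line obtains Nash equilibrium by changing the learning rule, as in Foster and Young [2003], Kakade and Foster [2008] and, for particular games, Leslie and Collins [2003]. We keep the rule and vary only the classification.

## 2. The Model

There are $n\ge2$ player roles. Role $i$ has a finite set $A_i$ of at least two actions, outcomes $Y_i=\prod_{j\ne i}A_j$, and utility $u_i(a_i,y_i)$. A *belief* is an element $\gamma_i\in\Delta(Y_i)$. The smooth best response is
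$$\alpha_i(\gamma_i)=\arg\max_x\;[u_i(x,\gamma_i)+v_i(x)],$$
where $v_i$ is smooth, strictly differentiably concave, and infinitely steep at the boundary. Thus $\alpha_i$ is smooth and completely mixed. In the *logit* case, $\alpha_i(\gamma_i)(a)$ is proportional to $\exp(\kappa u_i(a,\gamma_i))$.

Let $\Gamma=\prod_i\Delta(Y_i)$. At the belief profile $\gamma\in\Gamma$, role $i$ actually faces the distribution
$$\rho_i(\gamma)=\bigotimes_{j\ne i}\alpha_j(\gamma_j).$$
Fix $b>0$ such that $\rho_i(\gamma)(y)\ge b$ for all $i,\gamma,y$. Norms are Euclidean, and $e(y)$ is the unit vector for $y$. The distance between two product distributions is at most the sum of the distances between their factors.

Each role has $N\ge1$ agents. In every period they are matched uniformly at random into $N$ groups, and each agent sees the actions in his own group. The case $N=1$ is a fixed set of players.

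An agent's *classification rule* maps his own history to a category in a countably infinite set. Each of his categories has a fixed nonzero prior sample of total weight at most $\bar n$. His current belief is the frequency of outcomes in the current category, prior sample included. He plays the smooth best response to this belief and adds the new outcome to that category. Rules that also condition on the current action are discussed in Section 5.

Let $m_t$ be the number of categories a rule can use through period $t$, over all histories. The rule is *admissible* if $m_t/t\to0$. This and the bound $\bar n$ are the two assumptions of Fudenberg and Levine.

Let $\mu_T\in\Delta(\Gamma)$ be the empirical distribution of belief profiles in the $NT$ groups formed through period $T$. Distances between such distributions are Wasserstein distances. By the strong law for martingales, the empirical distribution of action profiles has the same limit points as $\int\bigotimes_i\alpha_i(\gamma_i)\,d\mu_T$.

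**Definition 1:** Let $g(\gamma)=\sum_i|\gamma_i-\rho_i(\gamma)|$. A zero of $g$ is a *smoothed Nash equilibrium*. A profile of rules *leads to Nash equilibrium* if $\int g\,d\mu_T\to0$ almost surely.

To say what happens "generally," we give the admissible rules the metric
$$2^{-\tau}+\sup_t|m_t-m'_t|/t,$$
where $\tau$ is the first period in which the two rules differ at some history. A Cauchy sequence is eventually constant on each finite horizon, and the second term makes its limit admissible. So the space is complete. A property is *generic* if it holds on a countable intersection of dense open sets of profiles, with one rule for each agent.

## 3. Tangent Equilibrium

For a $C^2$ function $\phi$ on $\Delta(Y_i)$, put
$$L_i\phi(\gamma)=\phi(\gamma_i)+\nabla\phi(\gamma_i)\cdot(\rho_i(\gamma)-\gamma_i).$$
This is the tangent plane to $\phi$ at the belief, evaluated at the truth.

**Definition 2:** A distribution $\mu\in\Delta(\Gamma)$ is a *tangent equilibrium* if $\int L_i\phi\,d\mu\ge0$ for every $i$ and every nonnegative $C^2$ function $\phi$. The set of tangent equilibria is $\mathcal E$.

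The set $\mathcal E$ is compact and convex. It contains every *smoothed correlated equilibrium*, meaning every $\mu$ with $E_\mu[\rho_i(\gamma)\mid\gamma_i]=\gamma_i$ for all $i$. In particular it contains the smoothed Nash equilibria. It also contains the time average over any cycle of the fictitious play equation $\dot\gamma_i=\rho_i(\gamma)-\gamma_i$. In each case the gradient term integrates to zero.

Consistency is one of the inequalities. For a completely mixed action $x$, take
$$\phi(\gamma_i)=\max_{x'}[u_i(x',\gamma_i)+v_i(x')]-u_i(x,\gamma_i)-v_i(x).$$
Writing $\alpha_i$ for $\alpha_i(\gamma_i)$ and $\rho_i$ for $\rho_i(\gamma)$, the envelope theorem gives
$$L_i\phi=u_i(\alpha_i,\rho_i)+v_i(\alpha_i)-u_i(x,\rho_i)-v_i(x).\tag{1}$$

The two main results hold for every game, every smoothing, all priors as above, and every $N$. They are proved in Section 6.

**Proposition 1:**

(a) Under any admissible profile, almost surely every limit point of $\mu_T$ lies in $\mathcal E$.

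(b) For every $\mu\in\mathcal E$ there is an admissible profile under which $\mu_T\to\mu$ almost surely.

**Proposition 2:** Under a generic admissible profile, the set of limit points of $\mu_T$ is almost surely all of $\mathcal E$. Moreover, the following are equivalent:

(i) Every admissible profile leads to Nash equilibrium.

(ii) Every $\mu\in\mathcal E$ is supported on smoothed Nash equilibria.

(iii) For every $\varepsilon>0$ there are nonnegative $C^2$ functions $\phi_i$ with $g+\sum_iL_i\phi_i\le\varepsilon$ on $\Gamma$.

If these fail, then under a generic profile $\limsup_T\int g\,d\mu_T>0$ almost surely.

Condition (iii) says that $W=\sum_i\phi_i(\gamma_i)$ satisfies $\dot W\le-W-g+\varepsilon$ along the fictitious play equation. So whenever convergence holds for all classifications, it can be proved with approximate Lyapunov functions that are sums over players.

## 4. When Every Classification Leads to Nash Equilibrium

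Consider two roles with $k$ actions each and a completely mixed Nash equilibrium $x^*$. Let $V\subset\mathbb R^k$ be the vectors whose coordinates sum to zero. Define operators $D_i$ on $V$ by $u_i(x,y)=x\cdot D_iy$ for $x,y\in V$. We identify operators on $V$ with $k\times k$ matrices whose rows and columns sum to zero.

The equilibrium is *regular* if $D_1$ and $D_2$ are invertible on $V$. The game is *strategically zero-sum* if $D_2^\top=-cD_1$ for some $c>0$.

**Proposition 3:** Suppose a two-player game has a regular completely mixed equilibrium and smoothing is logit.

(a) If the game is strategically zero-sum, then for every $\kappa>0$ every admissible profile leads to Nash equilibrium.

(b) Otherwise there is $\eta>0$ such that, for all large $\kappa$, some $\mu\in\mathcal E$ has $\int g\,d\mu\ge\eta$. If $k\ge3$, this $\mu$ can be chosen so that its distribution of actions is at least $\eta$ away from every correlated equilibrium.

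For example, the Shapley game of Fudenberg and Levine is the symmetric game with row payoffs
$$\begin{pmatrix}\epsilon&0&1\\1&\epsilon&0\\0&1&\epsilon\end{pmatrix}.$$
Here $D_1=D_2$ is $(\epsilon-\tfrac12)I$ plus a nonzero antisymmetric operator. So (b) applies whenever $\epsilon\ne\frac12$.

*Proof:* (a) Let $\hat\gamma$ be a smoothed Nash equilibrium, with mixed actions $\hat x_i$, and let $j$ denote the opponent of $i$. With $x=\hat x_i$, expression (1) equals
$$\big[u_i(\alpha_i-\hat x_i,\hat x_j)+v_i(\alpha_i)-v_i(\hat x_i)\big]+(\alpha_i-\hat x_i)\cdot D_i(\alpha_j-\hat x_j).$$
The bracket is negative unless $\alpha_i=\hat x_i$. If we weight player 1 by $c$ and add, the last terms cancel. So under any $\mu\in\mathcal E$ we have $\rho_i(\gamma)=\hat\gamma_i$ almost surely. Then $\phi=|\gamma_i-\hat\gamma_i|^2$ gives $L_i\phi=-\phi$ almost surely, so $\mu$ is the point mass at $\hat\gamma$. Apply Proposition 1(a).

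(b) We choose a distribution of beliefs for each player, add a circulation that preserves it, and couple the two.

*Marginals.* Let $\ell(\theta)(a)\propto\exp\theta(a)$ for $\theta\in V$. The belief
$$\gamma_i=x_j^*+D_i^{-1}\theta_i/\kappa$$
induces the mixed action $\ell(\theta_i)$. Let $\theta_i$ be uniform on a ball in $V$ with center $\tau_i$ and radius $r_i$. Choose the centers so that $E\ell(\theta_j)=E\gamma_i$ for both players. When $r_1=r_2=1/\kappa=0$ these equations read $\ell(\tau_j)=x_j^*$. Since $D\ell$ is invertible on $V$, they determine the centers smoothly for $(r_1,r_2,1/\kappa)$ near zero.

Put $X_i=\ell(\theta_i)-E\ell(\theta_i)$, $\Sigma_i=EX_iX_i^\top$ and $\lambda_i=E[X_i\cdot\theta_i]$. If $r_i=0$ then $\lambda_i=0$. If $r_i>0$ then $\Sigma_i$ is invertible on $V$, and $\lambda_i>0$ because $\ell$ is strictly monotone. We want an operator $C$ satisfying, in the trace inner product,
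$$\langle C,D_1\rangle=\lambda_1/\kappa,\qquad\langle C,D_2^\top\rangle=\lambda_2/\kappa.\tag{2}$$

If $D_1$ and $D_2^\top$ are linearly independent, fix any small positive radii. Otherwise $D_2^\top=cD_1$ with $c>0$. In that case fix a small $\bar r$, and then $r_1>0$ so small that $\lambda_2>c\lambda_1$ at $r_2=\bar r$ for all large $\kappa$. The intermediate value theorem gives $r_2$, bounded away from zero as $\kappa\to\infty$, with $\lambda_2=c\lambda_1$. In both cases (2) has a solution $C=C_0+O(1/\kappa)$, for any $C_0$ orthogonal to $D_1$ and $D_2^\top$.

*Circulations.* Consider sums of vector fields $w=\Omega\nabla h$, where $\Omega$ is antisymmetric and $h$ is smooth with compact support inside the ball. These fields have divergence zero and mean zero. Integration by parts gives
$$E[X_iw^\top]=E[h\,D\ell]\,\Omega.$$
We claim that such matrices span exactly the operators of trace zero. With $x=\ell(\theta)$,
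$$D\ell=\sum_{a<a'}x_ax_{a'}(e(a)-e(a'))(e(a)-e(a'))^\top.$$
The matrices in this sum are a basis of the symmetric operators on $V$, and the functions $x_ax_{a'}$ are linearly independent on the ball. So $E[hD\ell]$ can be any symmetric $H$. An operator $M$ is orthogonal to all products $H\Omega$ exactly when $M^\top H$ is symmetric for every symmetric $H$. This holds exactly when $M$ is scalar, which proves the claim.

Write $C_1=C$ and $C_2=C^\top$. By (2), the operator $C_iD_i^\top-E[X_i\theta_i^\top]/\kappa$ has trace zero, so it equals $E[X_iw_i^\top]$ for some such field $w_i$. The centers and radii stay in a compact set on which the radii are positive. By continuity we may therefore take $\sup|w_i|=O(|C_0|+1/\kappa)$. Define
$$f_i(\theta_i)=D_i^{-1}\big[(\theta_i-\tau_i)/\kappa+w_i(\theta_i)\big].$$
Then $Ef_i=0$ and $E[X_if_i^\top]=C_i$.

*Coupling.* Let $\mu$ have the following density with respect to the product of the marginals:
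$$1+f_1^\top\Sigma_2^{-1}X_2+f_2^\top\Sigma_1^{-1}X_1-X_1^\top\Sigma_1^{-1}C\,\Sigma_2^{-1}X_2 .$$
It is positive when $C_0$ is small and $\kappa$ is large. Integrating out one variable shows that the marginals are unchanged and that $E_\mu[X_j\mid\theta_i]=f_i$. Hence
$$E_\mu[\rho_i-\gamma_i\mid\theta_i]=D_i^{-1}w_i.$$
The gradient term in $L_i\phi$ therefore has mean $\kappa E[\nabla_{\theta_i}(\phi\circ\gamma_i)\cdot w_i]=0$. So $\mu\in\mathcal E$.

As $\kappa\to\infty$, $\gamma_i\to x_j^*$ uniformly, while the variance of $\rho_i=\ell(\theta_j)$ stays away from zero. This bounds $\int g\,d\mu$ from below.

Finally, the distribution of actions tends to $q=x_1^*x_2^{*\top}+C_0$. If $k\ge3$ we may take $C_0\ne0$. Then $M=C_0D_1^\top$ is nonzero, with trace zero and zero row sums. Under $q$, player 1 gains $M_{aa'}-M_{aa}$ by replacing $a$ with $a'$. These gains sum to zero and are not all zero, so one is positive. Thus $q$ lies outside the closed set of correlated equilibria. ∎

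## 5. Calibrated Rules and Bounded Recall

Fudenberg and Levine also allow a rule to name one category for each current action $a$. The agent forms the matrix whose row $a$ is the smooth best response to the category named for $a$, and plays its stationary distribution. The outcome is filed under the category of the action played. Such a rule is *calibrated* if each category is only ever named for one action.

Calibration brings average play near the correlated equilibria. Generic calibrated rules exclude none of the strict ones, in which every recommended action is the unique best response. We use the metric of Section 2 on calibrated rules, and give the proof in Section 6.

**Proposition 4:** Let $q$ be a strict correlated equilibrium and let $\eta>0$. With logit smoothing and $\kappa$ large enough, the following holds for every $N$. Under a generic profile of admissible calibrated rules, the empirical distribution of actions is almost surely within $\eta$ of $q$ infinitely often.

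Generic rules are complicated, so it is natural to ask about simple ones. A rule has *bounded recall* if its category is a fixed function of the last $k$ action profiles the agent has seen, and possibly of his current action.

Define $G(q)=\bigotimes_i\alpha_i(q_{-i})$ on distributions $q$ of action profiles, so that ordinary smooth fictitious play follows $\dot q=G(q)-q$. A fixed point $q^*=\bigotimes_ix_i^*$ is *linearly unstable* if $DG(q^*)$ has an eigenvalue with real part greater than one.

**Proposition 5:** Let $q^*$ be linearly unstable. For every $N$ and all rules with bounded recall, which may differ from agent to agent, there is probability zero that the time-average distance of the agents' mixed actions from $x^*$ tends to zero.

At the uniform equilibrium of the Shapley game, the eigenvalues of $DG$ include $\pm\frac\kappa3(\epsilon-\frac12\pm\frac{\sqrt3}2\mathrm i)$. So for $\epsilon=\frac14$ the proposition applies whenever $\kappa>12$. It covers the example of Fudenberg and Levine in which each player conditions on the opponent's last action. For these parameters the convergence there cannot be exact, although the remaining fluctuations may be small.

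We use the following case of Théorème 1 of Brandière and Duflo [1996]. Let
$$Z_{t+1}=Z_t+\frac{F(Z_t)+\xi_{t+1}+r_{t+1}}{t+1}$$
be an adapted process, where the $\xi_t$ are bounded martingale differences. Suppose $F$ is $C^2$ near a zero $z^*$, and $DF(z^*)$ has an eigenvalue with positive real part. Let $\xi^+$ be the component of $\xi$ in the generalized eigenspaces of such eigenvalues. Suppose that on the event $\{Z_t\to z^*\}$ we have $\sum|r_t|^2<\infty$ and $\liminf E_t|\xi^+_{t+1}|>0$. Then that event has probability zero.

*Proof of Proposition 5:* Let the block $\omega_t$ record the matchings and all actions in periods $t-k,\dots,t$, and let $Z_t$ be the empirical distribution of blocks. We count time from the first complete block. Let $z^*$ be the law of a block when everyone plays $x^*$ independently. It has full support. On the event in the proposition $Z_t\to z^*$, by induction on block length and the strong law for martingales.

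Near $z^*$, the belief in each category is a ratio of linear functions of $Z_t$, up to an error $O(1/t)$. Let $\Pi_z$ be the transition matrix of blocks when beliefs are frozen at these functions of $z$. Its $(k+1)$th power is positive. So its stationary law $\pi(z)$ and the function
$$h_z(\omega)=\sum_{s\ge0}\big(\Pi_z^s(\omega,\cdot)-\pi(z)\big)$$
are smooth in $z$, and $h_z-\Pi_zh_z=e(\cdot)-\pi(z)$. Also $\pi(z^*)=z^*$.

Following the usual treatment of Markov noise (Benveniste, Métivier and Priouret [1990]), set
$$\tilde Z_t=Z_t+\frac{\Pi_{Z_t}h_{Z_t}(\omega_t)}{t+1},\qquad\xi_{t+1}=h_{Z_t}(\omega_{t+1})-E_th_{Z_t}(\omega_{t+1}),$$
with $h_z=0$ outside a small neighborhood of $z^*$. On $\{Z_t\to z^*\}$, substitution gives
$$\tilde Z_{t+1}=\tilde Z_t+\frac{\pi(\tilde Z_t)-\tilde Z_t+\xi_{t+1}+O(1/t)}{t+1}.$$

Let $Qz$ be the distribution, under $z$, of the action profile in a random group in the last period of the block. We claim that
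$$Q\pi(z)=G(Qz)+O(|z-z^*|^2).\tag{3}$$
Expand $Q\pi(z)$ to first order in the deviations of beliefs from $q^*_{-i}$. The term for role $i$ is $D\alpha_i$ applied to the average deviation, tensored with $q^*_{-i}$. The average is over agents and categories, each category weighted by the probability under $z^*$ that the outcome is filed there. This is also true for rules that depend on the current action. When all rows equal $x_i^*$, the first-order change in the stationary distribution is the $x_i^*$-weighted average of the changes in the rows.

Replacing these weights by the weights under $z$ makes only a second-order error. With the new weights, the average belief of role $i$ is exactly $(Qz)_{-i}$. This proves (3).

Let $\chi$ be a complex left eigenvector of $DG(q^*)$ with eigenvalue $\lambda$, where $\operatorname{Re}\lambda>1$. Since $Q$ is onto, (3) shows that $\chi Q$ is a left eigenvector of $D\pi(z^*)-I$ with eigenvalue $\lambda-1$. In particular $\chi Q\xi=\chi Q\xi^+$.

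At $z^*$ play is independent over time, so $Qh_{z^*}(\omega)=Qe(\omega)-q^*$. Hence, on $\{Z_t\to z^*\}$, the conditional law of $Q\xi_{t+1}$ tends to that of the sampling error in $N$ draws from $q^*$. Since $q^*$ has full support, $\liminf E_t|\chi Q\xi_{t+1}|>0$. The quoted theorem now applies to $\tilde Z_t$. ∎

## 6. Constructing the Classification Rules

*Proof of Proposition 1(a):* Fix an agent in role $i$ and a nonnegative $C^2$ function $\phi$. Suppose a category has size $\tilde n$, prior included, and belief $\gamma_i$. Adding the outcome $y$ changes the belief to $\gamma_i'=\gamma_i+(e(y)-\gamma_i)/(\tilde n+1)$. By Taylor's theorem,
$$(\tilde n+1)\phi(\gamma_i')-\tilde n\phi(\gamma_i)=\phi(\gamma_i)+\nabla\phi(\gamma_i)\cdot(e(y)-\gamma_i)+O\!\left(\tfrac1{\tilde n+1}\right).$$
Sum over the first $T$ periods. The left side telescopes within categories, and its total is at least $-m_T\bar n\max\phi$. A category used $l$ times contributes errors $O(1+\log l)=O(\sqrt l)$, so the errors total $O(\sqrt{m_TT})=o(T)$.

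Given the past and the matching, $e(y)$ has mean $\rho_i(\gamma)$. Apply the strong law for martingales and average over agents to get $\liminf\int L_i\phi\,d\mu_T\ge0$ almost surely. It suffices to do this for a countable $C^1$-dense family of $\phi$. ∎

The converse has three steps. We first find a sequence of belief profiles that would be self-confirming if nobody made errors. We then give each agent a supply of disposable categories. Finally we use these to keep errors from growing.

Note first that under any $\mu\in\mathcal E$, all beliefs have coordinates at least $b$. Indeed, $\phi=(b-\gamma_i(y))_+^3$ satisfies $L_i\phi\le-2\phi$.

Fix $\delta>0$. In a string $\gamma^1,\dots,\gamma^K$ of belief profiles, a position $k\ge2$ is *accurate for role $i$* if
$$\left|\frac{\sum_{l<k}\rho_i(\gamma^l)+s\rho_i(\gamma^k)}{k-1+s}-\gamma_i^k\right|\le\delta\quad\text{for all }s\in[0,1].\tag{4}$$
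The first position is never accurate.

A *script* is a finite sequence of steps, each labeled with a belief profile, together with a partition of the steps into *files* for each role. Each file, read in time order, is a string. A step is *good* if, for every role, its position in that role's file is accurate. Otherwise it is *bad*.

**Lemma 1:** For $\mu\in\mathcal E$ and $\delta,\varepsilon>0$, there is a script with labels in the support of $\mu$, whose distribution of labels is within $\delta$ of $\mu$, and in which at most a fraction $\varepsilon$ of the steps are bad.

*Proof:* Choose a Borel rounding map from the support of $\mu$ to a finite subset of it, which moves $\gamma$ and every $\rho_i(\gamma)$ by at most $\delta/4$. Let $\mu'$ be the image of $\mu$, and put $\varepsilon'=\varepsilon/(2n)$.

*A flow.* Fix a role $i$ and work in the affine hull of $\Delta(Y_i)$. Draw $\gamma\sim\mu$, and let $z$ be $\gamma_i$ plus independent isotropic Gaussian noise with density $\nu$ and mean squared norm $\sigma^2$. Let $f>0$ be the density of $z$, and $\mu_z$ the law of $\gamma$ given $z$. Define
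$$r(z)=\int\rho_i\,d\mu_z,\qquad d(z)=z-\int\gamma_i\,d\mu_z,\qquad w(z)=\int(\rho_i-\gamma_i)\,d\mu_z.$$
Then $z+w(z)=r(z)+d(z)$, and $\int|d|^2f\le\sigma^2$ by Jensen's inequality. The field $w$ is smooth and bounded. It is Lipschitz, because its derivative is a constant times a covariance of bounded variables. Let $\Phi_s$ be its flow.

Definition 2 with $\phi=\nu(z-\cdot)$ says exactly that $\operatorname{div}(fw)\le f$. By Liouville's formula, it follows that
$$p_s(z)=e^{-s}\,\frac{f(\Phi_sz)\det D\Phi_s(z)}{f(z)}$$
is nonincreasing in $s$, with $p_0=1$. So it can serve as a survival probability.

*A random string.* Fix a large integer $M$. Draw $z_1\sim f$ and set $z_k=\Phi_{\log k}z_1$. Draw a length $K\le M$ with
$$\Pr(K\ge k\mid z_1)=p_{\log k}(z_1)\qquad(k\le M).$$
Given $z_1$ and $K$, draw $\gamma^k\sim\mu_{z_k}$ independently. A change of variables gives
$$\Pr(K\ge k,\ z_k\in dz)=f(z)\,dz/k.\tag{5}$$
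Thus, conditional on $K\ge k$, the pair $(\gamma^k,z_k)$ has the law of $(\gamma,z)$. The expected length is $H=\sum_{k\le M}1/k$, and the expected counting measure of the rounded labels is $H\mu'$.

*Accuracy.* The derivative of $t\,\Phi_{\log t}z_1$ in $t$ is $z+w(z)$ evaluated at $z=\Phi_{\log t}z_1$. This point moves at speed $O(1/t)$. Comparing the integral with a sum gives
$$kz_k=\sum_{l\le k}\big(r(z_l)+d(z_l)\big)+O(1+\log k),$$
uniformly in $z_1$ and $M$. Therefore
$$\frac1k\sum_{l\le k}\rho_i(\gamma^l)-\gamma_i^k=\frac1k\sum_{l\le k}\big(\rho_i(\gamma^l)-r(z_l)\big)-\frac1k\sum_{l\le k}d(z_l)+(z_k-\gamma_i^k)+o(1).\tag{6}$$

Condition on $K\ge k$. The first term on the right has expected norm at most $k^{-1/2}$, and the third at most $\sigma$. For the second, (5) gives
$$E\big[|d(z_l)|^2\mid K\ge k\big]\le k\,E\big[|d(z_l)|^2;\,K\ge l\big]\le\sigma^2k/l.$$
So its expected norm is at most $\frac\sigma k\sum_{l\le k}\sqrt{k/l}\le2\sigma$.

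Take $\sigma=\varepsilon'\delta/48$. By Markov's inequality there is $k_0$, independent of $M$, such that for $k\ge k_0$ the norm of (6) exceeds $\delta/4$ with conditional probability at most $\varepsilon'/2$. Rounding adds at most $\delta/2$. Varying $s$ in (4) adds $O(1/k)$, which is below $\delta/4$ if $k_0$ is large. So the rounded string has at most $k_0+\varepsilon'H/2$ inaccurate positions in expectation. Choose $M$ so large that this is at most $\varepsilon'H$ for every role.

*A common schedule.* Draw $R$ independent rounded strings for each role. By the law of large numbers we can fix realizations in which, as $R\to\infty$, each role has $(\mu'(\gamma)+o(1))HR$ positions with label $\gamma$ and at most $(\varepsilon'+o(1))HR$ inaccurate positions.

Form a *round* that lists each label as often as the largest of these $n$ counts. For each role, assign its positions to distinct steps of the round with the same labels. Repeat the round $R'$ times. For each string and each starting round $j\le R'-M+1$, make a file that takes its $k$th position from round $j+k-1$. The files of a role are disjoint. Put every remaining step in a file of its own.

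Outside the first and last $M$ rounds, every assigned step belongs to a copy of its string. The fraction of bad steps is therefore at most $n\varepsilon'+o(1)+2M/R'$, and the distribution of labels tends to $\mu'$. Take $R$ and $R'$ large. ∎

**Lemma 2:** For each $\zeta>0$ there is $C(\zeta)\ge1$ with the following property. In $C(\zeta)R$ periods, using only new categories, an agent can build a stock of *spare* categories. With probability tending to one as $R\to\infty$, the stock can meet any $R$ successive requests, each for a different spare with belief within $\zeta$ of a given target. This is uniform over priors and the rules of others.

*Proof:* Take a finite $\zeta/2$-net of $\Delta(Y_i)$. For $r$ large, each net point has a sequence of $r$ outcomes that leaves a new category within $\zeta/2$ of that point, whatever the prior. For each net point, open $\lceil2b^{-r}\rceil R$ new categories in turn and use each for $r$ periods. Each trial produces the desired sequence with conditional probability at least $b^r$. So with probability tending to one there are $R$ successes for every net point. ∎

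For the next lemma agents may toss private coins. The coins are removed afterwards.

**Lemma 3:** For $\mu\in\mathcal E$ and $\eta>0$, there are instructions for an *epoch* of some length $T$ with two properties. Each agent uses at most $\eta T$ categories, all new. For any priors, with probability at least $1-\eta$ the distribution of belief profiles during the epoch is within $\eta$ of $\mu$.

*Proof:* Let $\Lambda\ge1$ bound the first and second derivatives of the $\alpha_i$, and fix $c=\min\{b/2,\,1/(18n\Lambda)\}$. We will choose $\delta<c/2$ small, then $\varepsilon$ small, then an integer $B$ large. Put
$$p=\delta/c,\qquad J=\lceil2n(\Lambda+2)/\delta\rceil.$$
Take a script from Lemma 1, with $S$ steps.

Each agent first uses Lemma 2 to prepare for $\lceil2pSB\rceil$ requests for *coarse* spares, of accuracy $c^2$, and $\lceil\varepsilon JSB\rceil$ requests for *fine* spares, of accuracy $1/J$. All agents then go through the script. Each opens one *main* category for every file of his role. In a step labeled $\gamma$, an agent in role $i$ acts as follows.

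- A good step lasts $B$ periods. Let $\gamma_i+x$ be the current belief in his main category. In each period he uses that category with probability $1-p$. Otherwise he uses a coarse spare with target $\gamma_i-(1-p)x/p$.
- A bad step lasts $JB$ periods. In each period he uses his main category with probability $(1-p)/J$. Otherwise he uses a fine spare with target $\gamma_i$.

The epoch *breaks down* at the first period in which some agent has $|x|>2\delta$ in a good step, or lacks the spare he may need. An agent in either situation simply uses his main category.

Before breakdown, the target in a good step is within $2c\le b$ of $\gamma_i$, so it is a valid belief. Average the agent's mixed action over his coin. The terms of first order in $x$ cancel, so the average differs from $\alpha_i(\gamma_i)$ by at most
$$\Lambda(4\delta^2+4pc^2+pc^2)\le9\Lambda c\delta\le\delta/(2n).$$
In a bad step the difference is at most $(\Lambda+2)/J\le\delta/(2n)$. Coins are independent across agents. So, given the past, each agent's outcome is independent of his own coin, and has a mean $\hat\rho_t$ within $\delta/2$ of $\rho_i(\gamma)$.

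Fix an agent and a main category. Let $I_t$ indicate that he uses it in period $t$, and let $\iota_t$ be the prescribed probability of doing so. In each step of its file, good or bad, the $\iota_t$ sum to $(1-p)B$. Stopped at breakdown, the sums
$$\sum_t(I_t-\iota_t)\qquad\text{and}\qquad\sum_t\big(I_te(y_t)-\iota_t\hat\rho_t\big)$$
are martingales with at most $SJB$ bounded increments. The number of these martingales does not depend on $B$. By Azuma's inequality, with probability tending to one they all stay below $B^{2/3}$ in norm.

On this event, from the second position of a file onward, the belief in its main category is within $\delta/2+o(1)$ of the average in (4). This holds up to and including the start of the breakdown period, if there is one. In a good step it gives $|x|\le3\delta/2+o(1)<2\delta$. With probability tending to one the stocks are also built successfully, and each agent requests fewer than $2pSB$ coarse spares. So with probability tending to one there is no breakdown.

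Then every group's belief profile is within $2\delta\sqrt n$ of the current label, except during preparation, in bad steps, or when a member uses a coarse spare. Since $T\ge SB$, these exceptions have frequency at most
$$2pC(c^2)+\varepsilon JC(1/J)+\varepsilon J+2np+o(1).\tag{7}$$
On every history the number of categories used is at most the length of the preparation plus $S$. As a fraction of $T$ this is also bounded by (7). The constant $c$ is fixed, so choosing $\delta$, then $\varepsilon$, then $B$ makes (7) as small as we like. Finally, the labels of the good steps have a distribution within $\delta+O(\varepsilon)$ of $\mu$. ∎

*Proof of Proposition 1(b):* Run epochs one after another, reserving a separate set of categories for each. In epoch $j$ use a tolerance $\eta_j$ that tends to zero so slowly that the length is $T_j=O(j^{1/4})$. Each epoch is then a vanishing fraction of elapsed time, and $m_t/t\to0$.

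Given the past, epoch $j$ fails with probability at most $\eta_j$. Since $\sum T_j^2/j^2<\infty$, the strong law for martingales shows that failed epochs take up a vanishing fraction of time. Hence $\mu_T\to\mu$ almost surely. By Fubini's theorem this remains true for almost every fixed realization of the coins. Fixing one gives deterministic admissible rules. ∎

*Proof of Proposition 2:* We first show that, for each $\mu\in\mathcal E$, the profiles with $\mu_T\to\mu$ almost surely are dense. Given a profile and $\eta>0$, choose $t_0$ with $2^{-t_0}<\eta$ and with $m_t/t<\eta$ for all agents and all $t\ge t_0$. Follow the given profile through $t_0$, wait a long time in an old category, and then start the construction above with new categories. If the wait is long enough, the new categories number at most $\eta t$ at every date $t$. Each modified rule is then within $3\eta$ of the original.

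For $\mu\in\mathcal E$ and an integer $k$, consider the profiles for which, at some date $T\ge k$, $\mu_T$ is within $1/k$ of $\mu$ with probability greater than $1-2^{-k}$. This set is dense by the last paragraph. It is open because the law of $\mu_T$ depends only on the first $T$ periods of the rules. Intersect these sets over $k$ and over a countable dense subset of $\mathcal E$. For a profile in the intersection, the Borel–Cantelli lemma makes every point of that subset a limit point almost surely. The set of limit points is closed, so by Proposition 1(a) it equals $\mathcal E$.

The equivalence of (i) and (ii) follows from Proposition 1. The nonnegative $\phi_i$ form a convex cone and $\Delta(\Gamma)$ is compact and convex, so the minimax theorem (Sion [1958]) gives
$$\max_{\mu\in\mathcal E}\int g\,d\mu=\max_{\mu\in\Delta(\Gamma)}\inf_{\phi\ge0}\int\Big(g+\sum_iL_i\phi_i\Big)d\mu=\inf_{\phi\ge0}\max_{\gamma\in\Gamma}\Big(g+\sum_iL_i\phi_i\Big).$$
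Thus (ii) and (iii) are equivalent. Under a generic profile this common value is almost surely $\limsup\int g\,d\mu_T$. ∎

*Proof of Proposition 4:* Choose $\delta<\eta/2$ so that each recommended action $s_i$ is the unique best response to all beliefs within $3\delta$ of $q(\cdot\mid s_i)$. Take $\kappa$ so large that the smooth best response to those beliefs is within $\delta/n$ of $e(s_i)$.

Each agent needs, for every recommendation $s_i$, one category for each own action, with at least $r$ observations and belief within $\delta$ of $q(\cdot\mid s_i)$. Any finite sequence of own actions and outcomes has probability bounded away from zero. So finitely many trials with new categories provide these with probability as close to one as we wish.

Now draw a common sequence of independent recommendations from $q$. In each period, let each agent name the categories for his role's recommendation. While all beliefs are within $3\delta$ of their targets, each mixed action is within $\delta/n$ of the recommendation, since a stationary distribution is a convex combination of the rows. Given the past, an agent's recommendation and his own action, his outcome then has mean within $\delta$ of $q(\cdot\mid s_i)$.

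By Azuma's inequality, the sampling error in a category after $l$ further observations exceeds $\delta(r+l)$ with probability exponentially small in $r+l$. So, with probability tending to one as $r\to\infty$, all beliefs stay within $3\delta$ forever and average play is eventually within $2\delta$ of $q$. Some fixed sequence of recommendations succeeds with at least the same probability.

These rules are calibrated and use finitely many categories. As in the proof of Proposition 2, they can be appended to any initial segment. So for each $k$, the profiles under which average play is within $\eta$ of $q$ at some date $T\ge k$ with probability greater than $1-2^{-k}$ form a dense open set. Intersect over $k$ and apply the Borel–Cantelli lemma. ∎

## 7. Conclusion

When categories are chosen before actions, the long-run outcomes of conditional smooth fictitious play are exactly the tangent equilibria. Random matching in a larger population removes none of them, and a generic profile of classification rules returns to all of them. Nash equilibrium is the generic prediction only in games where it follows from every classification.

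The negative answer has limits. Genericity here is topological, and particular rules can lead to Nash equilibrium, as Proposition 1(b) itself shows. Proposition 5 excludes exact convergence under bounded recall, but not approximate convergence. For calibrated rules we have shown that strict correlated equilibria recur, without characterizing all limits. It remains open which tangent equilibria can be reached with a fixed finite number of categories.

## References

Ahunbay, M. Ş. [2024]: "First-Order (Coarse) Correlated Equilibria in Non-Concave Games," arXiv:2403.18174.

Ambrosio, L., N. Gigli and G. Savaré [2005]: *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser.

Aoyagi, M. [1996]: "Evolution of Beliefs and the Nash Equilibrium of Normal Form Games," *Journal of Economic Theory*, 70, 444–469.

Arunachaleswaran, E. R., N. Collina and J. Schneider [2024]: "Pareto-Optimal Algorithms for Learning in Games," *ACM Conference on Economics and Computation*.

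Belot, G. [2013]: "Failure of Calibration is Typical," arXiv:1306.4943.

Benaïm, M. and M. Hirsch [1999]: "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games and Economic Behavior*, 29, 36–72.

Benveniste, A., M. Métivier and P. Priouret [1990]: *Adaptive Algorithms and Stochastic Approximations*, Springer.

Brandière, O. and M. Duflo [1996]: "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32, 395–427.

Deng, Y., J. Schneider and B. Sivan [2019]: "Strategizing against No-Regret Learners," *Advances in Neural Information Processing Systems*, 32.

Foster, D. and R. Vohra [1997]: "Calibrated Learning and Correlated Equilibrium," *Games and Economic Behavior*, 21, 40–55.

Foster, D. and H. P. Young [2003]: "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior*, 45, 73–96.

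Fudenberg, D. and D. K. Levine [1999]: "Conditional Universal Consistency," *Games and Economic Behavior*, 29, 104–130. References here are to the version of August 1997.

Fudenberg, D. and S. Takahashi [2011]: "Heterogeneous Beliefs and Local Information in Stochastic Fictitious Play," *Games and Economic Behavior*, 71, 100–120.

Hofbauer, J. and E. Hopkins [2005]: "Learning in Perturbed Asymmetric Games," *Games and Economic Behavior*, 52, 133–152.

Kakade, S. and D. Foster [2008]: "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences*, 74, 115–130.

Leslie, D. and E. J. Collins [2003]: "Convergent Multiple-Timescales Reinforcement Learning Algorithms in Normal Form Games," *Annals of Applied Probability*, 13, 1231–1251.

Moulin, H. and J.-P. Vial [1978]: "Strategically Zero-Sum Games: The Class of Games Whose Completely Mixed Equilibria Cannot Be Improved Upon," *International Journal of Game Theory*, 7, 201–221.

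Sion, M. [1958]: "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Sonsino, D. [1997]: "Learning to Learn, Pattern Recognition, and Nash Equilibrium," *Games and Economic Behavior*, 18, 286–331.

Vinter, R. [1993]: "Convex Duality and Nonlinear Optimal Control," *SIAM Journal on Control and Optimization*, 31, 518–538.
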